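\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cf}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{The Minimal Letter Frequency of $x$-Power-Free\\ Binary Words for $x\geq(5+\sqrt5)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho(x)$ be the smallest possible frequency of a letter in an infinite binary $x$-power-free word. We determine $\rho(x)$ for every real $x\geq(5+\sqrt5)/2$, as a continued fraction produced by a short recursion. In particular, $\rho(n)=\frac12\bigl(1-\sqrt{(n-3)/(n+1)}\bigr)$ for all integers $n\geq4$, as conjectured by Ochem and Rao. We also show that their prediction that Sturmian words are optimal for all $x\geq(5+\sqrt5)/2$ fails precisely when $29/7<x<3+\sqrt3$. The proofs use no machine computation.
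\end{abstract}

\section{Introduction}

A word is {\it $x$-power-free} if it has no factor with a period $p$ and length at least $xp$. For example, the Thue-Morse word $01101001\cdots$ is $x$-power-free for every $x>2$, and each of its letters has frequency $1/2$. Shur \cite{Shur} showed that a bi-infinite binary word can have unequal letter frequencies while avoiding all exponents greater than $7/3$. Shallit, Shan, and Yang \cite{SSY} reproved this with the theorem-prover {\tt Walnut}, using a word in which the letter $1$ has frequency $13/27$.

How unequal can the frequencies be? For $x>2$, let $f_x(N)$ be the least number of $1$'s in an $x$-power-free binary word of length $N$. This function is superadditive, so we can define
$$\rho(x)=\lim_{N\to\infty}f_x(N)/N=\sup_N f_x(N)/N .$$
One good word gives an upper bound on $\rho(x)$. A lower bound must deal with all $x$-power-free words at once.

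The function $\rho$ was introduced by Kolpakov and Kucherov \cite{KK} in 1997. With Tarannikov \cite{KKT}, they proved that it is discontinuous at $7/3$ and at every integer $n\geq3$, and that
$$\rho(n)=\frac1n+\frac1{n^3}+\frac1{n^4}+O\Bigl(\frac1{n^5}\Bigr).$$
Ochem \cite{Ochem} found further discontinuities and numerical bounds; see also \cite{GH}. Ochem and Rao \cite{OR} obtained by computer some exact values of $\rho(x)$ for $x$ below
$$x_0:=(5+\sqrt5)/2=3.618\cdots,$$
the least critical exponent of a Sturmian word. (A word is {\it Sturmian} if it is balanced and its letter frequencies are irrational.) They conjectured that for $x\geq x_0$ the minimum is attained by Sturmian words, and in particular that $\rho(n)$ is the continued fraction $[0;n-1,\overline{1,n-3}]$ for integers $n\geq4$. To our knowledge, no value $\rho(x)$ with $x\geq x_0$ has been determined before.

In this paper we determine all of them (Theorem~\ref{main}). Two consequences are as follows.

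\begin{theorem}\label{integers}
For every integer $n\geq4$ we have
$$\rho(n)=\frac12\left(1-\sqrt{\frac{n-3}{n+1}}\right)=[0;n-1,\overline{1,n-3}].$$
\end{theorem}

\begin{theorem}\label{sturm}
Let $x\geq x_0$. There is an $x$-power-free Sturmian word in which $1$ has frequency $\rho(x)$ if and only if $x\leq 29/7$ or $x\geq3+\sqrt3$.
\end{theorem}

The exceptional interval has a simple cause. Let $a=00001$, $b=0001$, and $c=001$. The word $ba^3b$ contains a power of exponent $22/5$, while $ba^3c$ and $ca^3b$ only reach $21/5$. So one unusually short block $c$ permits two unusually long runs of $a$. This destroys balance, but it can lower the frequency of $1$.

The paper is organized as follows. In Section~\ref{cfsec} we state the formula for $\rho(x)$, and in Section~\ref{blocks} we define a hierarchy of blocks. Apart from the step just illustrated, these come from the classical recursion for Sturmian words \cite[Chap.~2]{Lothaire}, whose repetitions are known \cite{CdL,DL}. Section~\ref{lower} contains the main idea: an arbitrary $x$-power-free word can be parsed along this hierarchy, and the parts that do not fit always carry enough extra $1$'s to pay for their neighbours. In Section~\ref{upper} we construct optimal bi-infinite words. In Section~\ref{conseq} we deduce Theorems~\ref{integers} and~\ref{sturm}, and show that $\rho$ takes transcendental values. Section~\ref{final} has some closing remarks.

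\section{A continued fraction for $\rho(x)$}\label{cfsec}

For a finite or infinite sequence of integer digits $c_i\geq3$, write
$$\cf{c_0,c_1,c_2,\ldots}=\cfrac1{c_0-\cfrac1{c_1-\cfrac1{c_2-\cdots}}}\ .$$
This number lies in $(0,\gamma]$, where $\gamma=\cf{\overline3}=(3-\sqrt5)/2<0.39$. It determines its digits. It is rational exactly when the sequence is finite, and it is a quadratic irrational when the sequence is infinite and eventually periodic.

From now on $x\geq x_0$ is a fixed real number.

\begin{definition}\label{rec}
We define digits $c_k$ and integers $q_k,D_k$. The indices $k\geq0$ are called {\it levels}. Set $q_{-1}=0$, $q_0=1$, $D_0=2$, and always $q_{k+1}=c_kq_k-q_{k-1}$. Level $0$ is a {\it main} level.

At a main level $k$, let $c_k$ be the largest integer such that
\begin{equation}\label{r1}
(c_k+1)q_k-q_{k-1}-D_k<xq_k .
\end{equation}
The level is {\it special} if $c_k=3$ and
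\begin{equation}\label{r2}
5q_k-2q_{k-1}-D_k<xq_k ,
\end{equation}
and it is {\it plain} otherwise.
\begin{itemize}
\item If level $k$ is plain, then level $k+1$ is main, and $D_{k+1}=D_k$.
\item If level $k$ is special, then level $k+1$ is {\it auxiliary}. If
\begin{equation}\label{r3}
4q_{k+1}+q_k-D_k<xq_{k+1},
\end{equation}
then $c_{k+1}=5$, level $k+2$ is main, and $D_{k+2}=D_k+2(q_{k+1}-q_k)$. Otherwise $c_{k+1}=4$, the recursion stops, and the special level $k$ is called {\it final}.
\end{itemize}
Put $\alpha=\alpha(x)=\cf{c_0,c_1,\ldots}$.
\end{definition}

\begin{theorem}\label{main}
Let $x\geq x_0$.
\begin{itemize}
\item[(a)] Every finite $x$-power-free binary word $u$ has at least $\alpha(x)|u|-6$ occurrences of $1$.
\item[(b)] There is a bi-infinite $x$-power-free binary word in which $1$ has frequency $\alpha(x)$.
\end{itemize}
Hence $\rho(x)=\alpha(x)$, and $\rho(x)N-6\leq f_x(N)\leq\rho(x)N$ for all $N$.
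\end{theorem}

Table~\ref{values} gives some examples.

\begin{table}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
range of $x$ & expansion & $\rho(x)$ & approximately\\ \hline
$[x_0,4]$ & $\cf{4,\overline3}$ & $(5-\sqrt5)/10$ & $0.276393$\\
$(4,29/7]$ & $\cf{5,\overline3}$ & $(7-\sqrt5)/22$ & $0.216542$\\
$(29/7,21/5]$ & $\cf{5,3,3,4}$ & $29/134$ & $0.216418$\\
$(21/5,59/14]$ & $\cf{5,3,4}$ & $11/51$ & $0.215686$\\
$(59/14,277/65]$ & $\cf{5,3,5,3,3,4}$ & $373/1731$ & $0.215482$\\
$[43/10,22/5]$ & $\cf{\overline{5,3}}$ & $(15-\sqrt{165})/10$ & $0.215477$\\
$[3+\sqrt3,5]$ & $\cf{5,\overline4}$ & $(3-\sqrt3)/6$ & $0.211325$
\end{tabular}
\end{center}
\caption{Some values of $\rho$.}\label{values}
\end{table}

We need a few facts about the recursion. Put $t_k=q_{k-1}/q_k$ and, at main levels, $d_k=D_k/q_k$. Note that $c_0=\lceil x\rceil\geq4$, so level $0$ is plain.

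\begin{lemma}\label{shape}\leavevmode
\begin{itemize}
\item[(a)] All $c_k\geq3$, and so all $t_k<\gamma$. If $x\geq3+\sqrt3$, then all $c_k\geq4$.
\item[(b)] There is a special level if and only if $29/7<x<3+\sqrt3$. At every special level $d_k\leq2/5$.
\item[(c)] If $x<3+\sqrt3$, then $(c_k+2)q_k-2q_{k-1}-D_k\geq xq_k$ at every plain level $k\geq1$.
\item[(d)] Suppose level $k$ is plain and $c_k=3$. If level $k+1$ is special, then $D_k\geq q_{k-1}$. If level $k-1$ is auxiliary, then level $k+1$ is final.
\end{itemize}
\end{lemma}

\begin{proof}
At a main level with parameters $(t,d)$, the digit $c$ is the largest integer less than $x-1+t+d$. The level is special if $c=3$ and $x>5-2t-d$, and it is then final if $x\leq4+(1-d)/(3-t)$. The parameters of the next main level are
$$\Bigl(\frac1{c-t},\frac d{c-t}\Bigr)\quad\text{or}\quad\Bigl(\frac{3-t}{14-5t},\frac{4-2t+d}{14-5t}\Bigr),$$
according as the level is plain or special.

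First let $c\in\{3,4\}$ and $\mu=\cf{\overline c}$, and suppose $c+1-\mu\leq x\leq c+1$. These two ranges are $[x_0,4]$ and $[3+\sqrt3,5]$. We claim that all levels are plain and $\alpha=\cf{c+1,\overline c}$. If this holds below level $k\geq1$, then $\mu q_k-q_{k-1}=\mu^k(1+\mu)<2$ and $q_k\geq2q_{k-1}+2$. So $t_k+d_k>\mu$ and $2t_k+d_k\leq1$, which proves the claim at level $k$. Also, $x>4$ forces all $c_k\geq3$, and $x>5$ forces all $c_k\geq4$. This proves (a), and it proves the rest unless $4<x<3+\sqrt3$, which we now assume.

We have $(t_1,d_1)=(1/5,2/5)$. At every main level $k\geq1$,
\begin{equation}\label{inv}
4t_k+3d_k\leq2\quad\text{and}\quad d_k\leq2/5 .
\end{equation}
Indeed, a plain level preserves these inequalities, and after a special level the formula above gives the stronger bounds
\begin{equation}\label{after}
0.21<t_k<0.22,\qquad 0.26<d_k<0.32,\qquad 2t_k+d_k>0.7 .
\end{equation}
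Part (c) follows: for $c_k=3$ it is the negation of \eqref{r2}, and for $c_k\geq4$ we have $6-2t_k-d_k\geq5>x$.

Call a plain level with digit $3$ {\it lean}; at such a level $x\leq5-2t_k-d_k$. A lean level cannot directly follow a plain level $k\geq1$ with $c_k\geq4$. For then $c_k=4$ and $x>5-t_k-d_k$, while $2t_{k+1}+d_{k+1}=(2+d_k)/(4-t_k)\geq t_k+d_k$ by \eqref{inv}. So there are two possibilities for the first lean level $k$, if there is one.
\begin{itemize}
\item Case $k=1$. This happens exactly when $x\leq21/5$. Here $D_1\geq q_0$ and $(t_2,d_2)=(5/14,1/7)$. If $x>29/7$, then level $2$ is final. If $x\leq29/7$, then all levels $j\geq1$ are lean, since $2t_j+d_j<0.78+2/37<6/7$ for $j\geq3$.
\item Level $k-1$ is auxiliary. By \eqref{after} we have $D_k>q_{k-1}$ and $x<4.3$. Since level $k-2$ is not final, \eqref{inv} gives $x>4.2$. By \eqref{after} again, the parameters of level $k+1$ satisfy $t+d<0.5$, $2t+d>0.8$, and $(1-d)/(3-t)>0.3$. So level $k+1$ is final.
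\end{itemize}
This proves (d). Finally, suppose $x>29/7$ and no level is special. Then no level is lean, so $c_k=4$ for all $k\geq1$. Hence $x>5-t_k-d_k$ for all $k\geq1$, and the right side tends to $3+\sqrt3$. This contradiction completes the proof of (b).
\end{proof}

\section{Blocks}\label{blocks}

Define the {\it weight} of a binary word $v$ to be $W(v)=|v|_1-\alpha|v|$, where $|v|_1$ is its number of $1$'s. Put $\delta_{-1}=1$, $\delta_0=\alpha$, and define the remaining $\delta_k$ by
\begin{equation}\label{delta}
\delta_{k-1}=c_k\delta_k-\delta_{k+1}.
\end{equation}
Then $\delta_k/\delta_{k-1}=\cf{c_k,c_{k+1},\ldots}$, and $\delta_{k+2}=0$ if level $k$ is final. In particular $0\leq\delta_{k+1}\leq\gamma\delta_k$. We use this and \eqref{delta} without comment.

Put $m_k=c_k-1$ at main levels, and $m_k=3$ at auxiliary levels with $c_k=5$. Start with $A_0=0$, $B_0=1$, and $\sigma_0=\tau_0=0$. If level $k$ is plain, or auxiliary with $c_k=5$, define
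\begin{gather*}
A_{k+1}=A_k^{m_k}B_k,\qquad B_{k+1}=A_k^{m_k-1}B_k,\qquad C_{k+1}=A_k^{m_k-2}B_k,\\
\sigma_{k+1}=(m_k-1)q_k+\sigma_k,\qquad\tau_{k+1}=|B_{k+1}|+\tau_k .
\end{gather*}
If level $k$ is special, define
\begin{gather*}
A_{k+1}=A_k^2B_k,\qquad B_{k+1}=A_k^3C_kA_k,\qquad E_{k+1}=A_kB_k,\\
\sigma_{k+1}=2q_k+\sigma_k,\qquad\tau_{k+1}=\tau_k .
\end{gather*}

\begin{lemma}\label{blocklemma}
The blocks have the following lengths and weights.
\begin{center}
\begin{tabular}{c|c|cc|cc}
 & all levels & \multicolumn{2}{c|}{main levels} & \multicolumn{2}{c}{auxiliary levels}\\
 & $A_k$ & $B_k$ & $C_k$ & $B_k$ & $E_k$\\ \hline
length & $q_k$ & $q_k-q_{k-1}$ & $q_k-2q_{k-1}$ & $2q_k-q_{k-1}$ & $q_k-q_{k-1}$\\
weight & $-\delta_k$ & $\delta_{k-1}-\delta_k$ & $2\delta_{k-1}-\delta_k$ & $\delta_{k-1}-2\delta_k$ & $\delta_{k-1}-\delta_k$
\end{tabular}
\end{center}
Furthermore:
\begin{itemize}
\item[(a)] The longest common prefix of $A_k$ and $B_k$ has length $\sigma_k<\min(|A_k|,|B_k|)$. Each of $C_k,E_k$ first differs from $A_k$ and from $B_k$ after $\sigma_k-q_{k-1}$ letters.
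\item[(b)] We have $\tau_k<q_k$, and $A_k$ and $A_kB_k$ have the same suffix of length $\tau_k$.
\item[(c)] At a main level, $\sigma_k+\tau_k=2q_k-q_{k-1}-D_k$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $k$. The table and (a) follow directly from the definitions. For (b), in a step of the first kind $A_{k+1}=A_kB_{k+1}$, while $A_{k+1}B_{k+1}$ ends in $A_kB_kB_{k+1}$. In a special step $A_{k+1}$ ends in $A_kB_k$, while $B_{k+1}$ ends in $A_k$. For (c), the quantity $|A_k|+|B_k|-\sigma_k-\tau_k$ starts at $2$, is unchanged by a step of the first kind, and increases by $2(q_{k+1}-q_k)$ in a special step.
\end{proof}

At a main level, the choice of $c_k$ therefore says that
\begin{equation}\label{greedy}
m_kq_k+\sigma_k+\tau_k<xq_k\leq(m_k+1)q_k+\sigma_k+\tau_k .
\end{equation}
At a special level we also have
\begin{equation}\label{spec}
q_k+\sigma_k+\tau_k=q_{k+1}-D_k .
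\end{equation}

\section{The lower bound}\label{lower}

In this section we prove Theorem~\ref{main}(a). Fix a finite $x$-power-free binary word $u$. Let $\#$ be a new letter of weight $3$. We must show that $W(\#u\#)\geq0$.

\subsection{Parses}

Consider a factorization of $\#u\#$ into blocks, and a level $k$. For a block $X$, let $\sigma(X)$ be the length of the longest prefix of $A_k$ that occurs in $\#u\#$ starting where $X$ starts. Let $\tau(X)$ be the length of the longest suffix of $A_k$ that occurs ending where $X$ ends. These occurrences may extend beyond $X$. If two blocks $X,Y$ are separated by $A_k^j$, then we see a factor of $u$ with period $q_k$, and so
\begin{equation}\label{reach}
\tau(X)+jq_k+\sigma(Y)<xq_k .
\end{equation}

Let $\eps(X)=1$ if $\sigma(X)\geq\sigma_k$, and $\eps(X)=0$ otherwise. The {\it potential} of $X$ is
$$\Phi_k(X)=W(X)+\eps(X)\delta_k .$$
The extra term reflects the fact that a block with $\eps(X)=1$ leaves less room for copies of $A_k$ in front of it.

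Call a main level $k$ {\it relaxed} if $x\geq3+\sqrt3$ or if $k$ is final. Put
$$T_k=\begin{cases}2\delta_{k-1}-\delta_k,&\text{if $k$ is relaxed;}\\ 3\delta_{k-1}-2\delta_k,&\text{otherwise.}\end{cases}$$
The second expression is the larger one.

\begin{definition}
Let $k$ be a main level. A {\it $k$-parse} is a factorization of $\#u\#$ into blocks labelled $A$, $B$, $C$, $F$, or $Z$, such that
\begin{itemize}
\item blocks labelled $A,B,C$ are the words $A_k,B_k,C_k$, respectively (there are no $C$-blocks if $k=0$);
\item every $B$-block has $\tau\geq\tau_k$, and every $C$-block has $\tau\geq\tau_k-q_{k-1}$;
\item every $F$-block is a binary word of weight $2\delta_{k-1}-2\delta_k$ with $\sigma\geq\sigma_k$ and $\tau\geq\tau_k$, and $F$-blocks occur only if level $k-1$ is auxiliary;
\item every $Z$-block has potential at least $T_k$.
\end{itemize}
\end{definition}

The factorization into letters is a $0$-parse. In any parse the first and last blocks are $Z$-blocks, and only $A$-blocks have negative weight. Blocks labelled $C$ or $F$ have potential at least $2\delta_{k-1}-\delta_k$. At a relaxed level we therefore relabel them as $Z$-blocks.

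A {\it separator} is a block not labelled $A$. Suppose consecutive separators $X,Y$ have $j$ $A$-blocks between them. From \eqref{greedy}, \eqref{reach}, and $\sigma_k,\tau_k<q_k$ we get
\begin{equation}\label{runs}
j+\eps(Y)\leq m_k+2,\qquad\text{and}\qquad j+\eps(Y)\leq m_k+1\ \text{ if }\tau(X)\geq\tau_k .
\end{equation}
Since $B$-blocks have $\eps=1$, a run of $A$'s before a $B$ has length at most $m_k+1$. It has length at most $m_k$ if it follows a $B$ or an $F$.

\subsection{Cutting a parse into pieces}\label{cut}

Write $m=m_k$. A {\it cluster} is a maximal sequence $X_1,\ldots,X_s$ of consecutive separators not labelled $B$. Let $j_i$ be the number of $A$-blocks immediately before $X_i$. Unless the cluster ends the word, it is followed by $A^jB$ for some $j\leq m+1$. The {\it piece} of the cluster is
$$A^{j_1}X_1\cdots A^{j_s}X_s\,H,\qquad\text{where}\quad H=\begin{cases}A,&\text{if }j=m+1;\\ \text{empty},&\text{if $j=m$ or the word ends;}\\ A^jB,&\text{if }j<m.\end{cases}$$

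The rest of the word splits into {\it ordinary pieces} $A^jB$ with $j\leq m$. Those with $j<m$ come directly after a $B$-block. Hence, measured at level $k+1$, they have $\tau\geq|A_k^jB_k|+\tau_k$. Also,
\begin{equation}\label{ord}
W(A^jB)=(m-j)\delta_k-\delta_{k+1},
\end{equation}
which is nonnegative for $j<m$.

To estimate the weight of the piece of a cluster, we will choose a number $r(X)\in\{0,1\}$ for each of its separators, such that $H=A$ is possible only if $r(X_s)=1$. With $r(X_0)=0$, define the {\it share} of $X_i$ to be
$$W(X_i)-\bigl(j_i-r(X_{i-1})+r(X_i)\bigr)\delta_k .$$
Then the weight of the piece is at least the sum of the shares.

\subsection{Plain levels}

\begin{lemma}\label{plain}
If level $k$ is plain and there is a $k$-parse, then there is a $(k+1)$-parse.
\end{lemma}

\begin{proof}
Write $c=c_k=m+1$. We take the pieces as the new blocks. Label the ordinary pieces with $j=m,m-1,m-2$ by $A,B,C$, respectively. They have the required values of $\tau$. Label all other pieces $Z$. By \eqref{ord}, the ordinary ones among them have weight at least $3\delta_k-\delta_{k+1}\geq T_{k+1}$.

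It remains to consider the piece $P$ of a cluster. By Lemma~\ref{shape}(c), Lemma~\ref{blocklemma}, and \eqref{reach}, a run of $A$'s between a $B$ and a $C$, in either order, has length at most $m$. So we may take $r=1$ for $Z$-blocks and $r=0$ for $C$- and $F$-blocks.

By \eqref{runs}, the share of $X_i$ is at least $\Phi_k(X_i)-(c+1+r(X_i))\delta_k$. This is at least
\begin{align*}
(c-2)\delta_k-2\delta_{k+1},&\quad\text{for a $C$- or $F$-block;}\\
(c-3)\delta_k-2\delta_{k+1},&\quad\text{for a $Z$-block when $k$ is relaxed;}\\
(2c-4)\delta_k-3\delta_{k+1},&\quad\text{for a $Z$-block otherwise.}
\end{align*}
A plain relaxed level has $c\geq4$, so all shares are nonnegative. Hence $W(P)$ is at least the share of $X_1$.

Either $X_1$ begins the word, or the previous separator is a $B$. If $X_1$ is a $C$-block, then $j_1\leq m$, and so $W(P)\geq c\delta_k-2\delta_{k+1}\geq T_{k+1}$.

In the other cases we use $j_1+\eps(X_1)\leq c$. If equality holds, then $P$ begins with $A_k^m$, which is a prefix of $A_{k+1}$ longer than $\sigma_{k+1}$, and so $\Phi_{k+1}(P)=W(P)+\delta_{k+1}$. If it does not, then our bound on $W(P)$ improves by $\delta_k\geq\delta_{k+1}$. Either way,
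$$\Phi_{k+1}(P)\geq\Phi_k(X_1)-(c+r(X_1))\delta_k+\delta_{k+1}=\Phi_k(X_1)-\delta_{k-1}-r(X_1)\delta_k .$$
\begin{itemize}
\item If $X_1$ is a $Z$-block and $k$ is relaxed, this is at least $(c-2)\delta_k-\delta_{k+1}$. Here $c\geq4$ and level $k+1$ is relaxed.
\item If $X_1$ is a $Z$-block and $k$ is not relaxed, it is at least $(2c-3)\delta_k-2\delta_{k+1}$.
\item If $X_1$ is an $F$-block, it equals $(c-1)\delta_k-\delta_{k+1}$. Here either $c\geq4$, or level $k+1$ is final by Lemma~\ref{shape}(d).
\end{itemize}
In each case $\Phi_{k+1}(P)\geq T_{k+1}$.
\end{proof}

This lemma alone gives the lower bound when $x\notin(29/7,3+\sqrt3)$, and in particular for integer $x$.

\subsection{Special levels}

In this subsection level $k$ is special, so $m_k=2$ and $x<3+\sqrt3<4.8$. We abbreviate $q=q_k$, $Q=q_{k+1}$, $D=D_k$, and $\delta,\delta',\delta''=\delta_k,\delta_{k+1},\delta_{k+2}$.

Given a $k$-parse, take $r=1$ for $C$- and $Z$-blocks, and $r=0$ for $F$-blocks. By \eqref{runs} we have $j_i-r(X_{i-1})+\eps(X_i)\leq3$. So
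\begin{equation}\label{share}
\text{the share of $X_i$ is at least }\ \Phi_k(X_i)-(3+r(X_i))\delta .
\end{equation}
The ordinary pieces are $A_{k+1}$, $E_{k+1}$, and $B_k$, the last of weight $2\delta-\delta'$. Measured at level $k+1$, an ordinary piece $E_{k+1}$ has
\begin{equation}\label{Ereach}
\sigma\geq q+\sigma_k,\qquad\tau\geq Q-q+\tau_k .
\end{equation}

\begin{lemma}\label{special}
If level $k$ is special but not final, and there is a $k$-parse, then there is a $(k+2)$-parse.
\end{lemma}

\begin{proof}
We cut twice. By \eqref{share}, the shares of $Z$-, $F$-, and $C$-blocks are at least $3\delta-3\delta'$, $2\delta-2\delta'$, and $\delta-2\delta'$, respectively. All are nonnegative. A run of $A$'s between two $C$'s has length at most $3$, by \eqref{greedy}, \eqref{reach}, and $q>2q_{k-1}$. So a $C$ whose previous separator is a $C$ has share at least $W(C_k)-3\delta=2\delta-2\delta'$. Thus the piece of a cluster has weight at least $2\delta-2\delta'$, unless the cluster is a single $C$. In that case the same bound holds unless the piece is $A^3CA=B_{k+1}$.

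We now have a factorization at level $k+1$. Its blocks are $A=A_{k+1}$, $B=B_{k+1}$, $E=E_{k+1}$, and other blocks, labelled $Z$, of weight at least $2\delta-2\delta'$. By Lemma~\ref{blocklemma}, the $B$-blocks have
\begin{equation}\label{Breach}
\sigma\geq2q+\sigma_k,\qquad\tau\geq\tau_k .
\end{equation}
Lemma~\ref{shape}(b) gives $D<Q/5$, so $5Q-D>xQ$. Now \eqref{spec}, \eqref{reach}, \eqref{Ereach}, and \eqref{Breach} show that a run of $A$'s has length
\begin{itemize}
\item at most $4$ in all cases;
\item at most $3$ if neither adjacent separator is a $Z$;
\item at most $2$ if it follows an $E$ and precedes a $B$.
\end{itemize}

So we can cut again as in Section~\ref{cut}, with $m=3$, taking $r=1$ for $Z$-blocks and $r=0$ for $E$-blocks. The ordinary pieces are treated as in Lemma~\ref{plain}. Since $\delta=5\delta'-\delta''$, the share of a $Z$ is at least $2\delta-7\delta'=3\delta'-2\delta''\geq T_{k+2}$, and the share of an $E$ is at least $\delta-4\delta'=\delta'-\delta''>0$. Hence the piece of a cluster containing a $Z$ can be labelled $Z$.

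The piece of any other cluster has the form
$$P=A^{j_1}E\cdots A^{j_s}E\,A^jB,\qquad j_i\leq3,\quad j\leq2 .$$
Its weight is $(s+1)(\delta'-\delta'')$ if all these exponents are maximal. If one is not, then $W(P)\geq3\delta'-2\delta''$, and we label $P$ by $Z$. Suppose all are maximal. Then $P$ begins with $A^3$, so it has $\sigma\geq\sigma_{k+2}$ at level $k+2$. If $s\geq2$, then $\Phi_{k+2}(P)\geq3\delta'-2\delta''$, and we label $P$ by $Z$. If $s=1$, then $P=A^3E\,B_{k+2}$ has weight $2\delta'-2\delta''$, and $\tau(P)\geq|B_{k+2}|+\tau_k=\tau_{k+2}$ by \eqref{Ereach}. We label it $F$.
\end{proof}

\begin{lemma}\label{finallemma}
If level $k$ is final and there is a $k$-parse, then $W(\#u\#)\geq0$.
\end{lemma}

\begin{proof}
Here $\delta''=0$. Measure weights in units of $\delta'$, so that $\delta=4$, $\delta_{k-1}=11$, and $T_k=18$. The ordinary pieces $A_{k+1},E_{k+1},B_k$ have weights $-1,3,7$. Clusters consist of $Z$-blocks, each with share at least $2$ by \eqref{share}.

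Call a piece {\it heavy} if its weight is at least $4$. The piece of a cluster is heavy unless $s=1$, $j_1+\eps(X_1)=3$, and $H=A$. Call the piece of a cluster {\it light} if it is not heavy. A light piece has weight at least $2$, and the three conditions just listed show that it satisfies \eqref{Breach} at level $k+1$.

Now consider the runs of pieces $A_{k+1}$. Each has length at most $4$. Since \eqref{r3} fails, $4Q+q-D\geq xQ$. Parts (a) and (c) of Lemma~\ref{blocklemma} give $\tau_k>q-D$. So light pieces and $E$-pieces have both $\sigma$ and $\tau$ at least $q-D$, and a run adjacent to one of them has length at most $3$. Also $3Q+\tau_k+(2q+\sigma_k)=4Q+q-D$ by \eqref{spec}. So a run that follows a light piece or an $E$-piece, and precedes a light piece, has length at most $2$.

Let a heavy piece pay $2$ to the run on each side, let an $E$-piece pay $2$ to its left and $1$ to its right, and let a light piece pay $1$ to each side. No piece pays more than its weight, and every run receives at least its length. Hence the total weight is nonnegative.
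\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
By Lemmas~\ref{plain} and~\ref{special}, there is a $k$-parse at every main level. If some level is final, apply Lemma~\ref{finallemma}. Otherwise choose a main level with $q_k>|u|$. A $k$-parse has no $A$-blocks, so again $W(u)+6=W(\#u\#)\geq0$.
\end{proof}

\section{Optimal bi-infinite words}\label{upper}

In this section we prove Theorem~\ref{main}(b). We build a bi-infinite word $\bf w$ with a factorization into labelled blocks at every level. Each factorization is obtained from the next one by the formulas of Section~\ref{blocks}.

If the recursion does not stop, let $\bf w$ be a limit point of the periodic words $\cdots A_KA_KA_K\cdots$, taken together with their factorizations, as $K\to\infty$. The blocks have bounded weights and their lengths tend to infinity with the level. So $1$ has frequency $\alpha$ in $\bf w$.

If level $k$ is final, we add a {\it top} level $k+2$ with the two blocks
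$$S=A_{k+1}^2B_{k+1},\qquad S'=A_{k+1}^3E_{k+1}.$$
Both have length $4q_{k+1}-q_k$ and weight $\delta_k-4\delta_{k+1}=0$. Let $\bf w$ be the image of the bi-infinite Fibonacci word under $0\to S$, $1\to S'$. Again $1$ has frequency $\alpha$. The bi-infinite Fibonacci word has the same factors as the one-sided one \cite[\S9]{SSY}, so it contains neither $11$ nor a fourth power \cite{Karhumaki}.

\begin{example}
Let $21/5<x\leq59/14$, and let $a,b,c$ be as in the introduction. Level $1$ is final, and
$$S=(aab)^2aaaca,\qquad S'=(aab)^3ab .$$
Each of these words has length $51$ and contains eleven $1$'s.
\end{example}

The following properties of the factorizations below the top level can be read off from the definitions.
\begin{itemize}
\item[(i)] The label $C$ occurs only at special levels, and $E$ only at the level following a final level. Between any two $C$'s there is a $B$. Every $B$ and every $E$ ends a block of the next level.
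\item[(ii)] Two separators are adjacent only in the context $ABBA$. This occurs only at a plain level $k$ with $c_k=3$ such that level $k+1$ is special.
\item[(iii)] At the level following a final level, the maximal runs of $A$'s occur as $BA^2B$, $BA^3E$, and $EA^2B$. At any other level $k$ they occur as $BA^jB$ with $j\leq m_k$ or, if $k$ is special, as $BA^3C$ or $CA^3B$.
\end{itemize}

For two blocks of the same level, their {\it right agreement} is the length of the longest common prefix of the two right-infinite words starting where they start. Their {\it left agreement} is the length of the longest common suffix of the two left-infinite words ending where they end.

\begin{lemma}\label{agree}
Consider two blocks of level $k$, below the top level, with different labels. Their right and left agreements are at most, respectively,
\begin{align*}
\sigma_k\ \text{ and }\ \tau_k,&\quad\text{for labels }A,B;\\
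\sigma_k-q_{k-1}\ \text{ and }\ \tau_k-q_{k-1},&\quad\text{if one label is }C;\\
\sigma_k-q_{k-1}\ \text{ and }\ |E_k|+\tau_k,&\quad\text{for labels }A,E;\\
\sigma_k-q_{k-1}\ \text{ and }\ \tau_k,&\quad\text{for labels }B,E.
\end{align*}
All these numbers are less than $q_k$.
\end{lemma}

\begin{proof}
The right agreements are given by Lemma~\ref{blocklemma}(a). For the left agreements we use induction, the case $k=0$ being clear.

At a main level $k\geq1$, the blocks are $A_{k-1}^jB_{k-1}$ and $A_{k-1}^{j'}B_{k-1}$ with $j<j'$. Their common suffix $A_{k-1}^jB_{k-1}$ is preceded by $B_{k-1}$ in the first case and by $A_{k-1}$ in the second. So the agreement is at most $|A_{k-1}^jB_{k-1}|+\tau_{k-1}$, as required.

At an auxiliary level, $B_k$ ends in $A_{k-1}$, while $A_k$ and $E_k$ end in $B_{k-1}$. Also $A_k=A_{k-1}E_k$, while a block $E_k$ is preceded by $B_{k-1}$. Since $\tau_k=\tau_{k-1}<q_{k-1}$, the claims follow.
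\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
It remains to show that $\bf w$ is $x$-power-free. Suppose it has a factor with period $p$ and length at least $xp$, with $p$ minimal. Extend this occurrence to a maximal, possibly infinite, factor $R$ with period $p$.

Say that $R$ is {\it rooted} at level $k$ if it contains a sequence $V$ of consecutive level-$k$ blocks of total length $p$. This holds at level $0$, and there is a highest level $k$ at which it holds. Let $h$ be the number of blocks in $V$. Extend $V$ to a maximal sequence $U$ of blocks whose labels have period $h$, and let $|U|$ be its length in letters. Then $U$ lies in $R$. The block just after $U$, if there is one, starts $p$ letters after a block with a different label, and similarly on the left. So $R$ extends beyond $U$ by at most a right agreement and a left agreement of blocks with different labels.

\medskip\noindent{\it Case 1: $k$ is the top level.} Write $q=q_{k-2}$, $Q=q_{k-1}$, and $D=D_{k-2}$. By Lemma~\ref{agree} and \eqref{spec}, the two agreements of $S$ and $S'$ add up to at most
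$$2Q+\sigma_{k-1}+\tau_{k-1}=3Q+q-D<4Q-q=|S|.$$
The sequence $U$ has at most $4h-1$ blocks. So $|R|<4p<xp$.

\medskip\noindent{\it Case 2: $k$ is not the top level, and $h\geq2$.} Since $p$ is minimal, $V$ contains two different labels. By (ii), it contains an $A$ and a separator, so $p>q_k$. If $x>4$, then $|U|\geq xp-2q_k>2p$. If $x\leq4$, then only $A$ and $B$ occur, and $\sigma_k+\tau_k<|A_k|+|B_k|\leq p$. So again $|U|>(x-1)p>2p$.

By (i), it follows that $U$ contains two $B$'s or two $E$'s that are $h$ blocks apart. Both end blocks of level $k+1$. Hence $R$ is rooted at level $k+1$, a contradiction.

\medskip\noindent{\it Case 3: $k$ is not the top level, and $V=A$.} We use (iii) and Lemma~\ref{agree}. At a main level, a run $BA^jB$ gives $|R|<xq_k$ by \eqref{greedy}. A run $BA^3C$ or $CA^3B$ gives $|R|\leq5q_k-2q_{k-1}-D_k<xq_k$ by \eqref{r2}. At an auxiliary level with $c_k=5$, we get $|R|\leq4q_k+q_{k-1}-D_{k-1}<xq_k$ by \eqref{spec} and \eqref{r3}. At the level following a final level, the three possible runs give the bounds
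$$3q_k+q_{k-1}-D_{k-1},\qquad4q_k-D_{k-1},\qquad4q_k-D_{k-1}.$$
All are less than $4p<xp$.

\medskip\noindent{\it Case 4: $k$ is not the top level, and $V$ is a separator.} If $U=B$ at a main level, then $|R|\leq3p+q_{k-1}-D_k$, and so
$$|R|/p<3+t_k/(1-t_k)<3+\gamma/(1-\gamma)=x_0\leq x.$$
In the remaining cases there is a special level, so it suffices to show that $|R|\leq4p$.
\begin{itemize}
\item If $U=BB$, then $|R|\leq4p+q_{k-1}-D_k\leq4p$, by (ii) and Lemma~\ref{shape}(d).
\item If $U=C$, then $|R|\leq3p+q_{k-1}-D_k$. If $c_{k-1}\geq4$, then $p>q_{k-1}$. If $c_{k-1}=3$, then $p=q_{k-1}-q_{k-2}\geq q_{k-1}-D_k$ by Lemma~\ref{shape}(d).
\item If $U=B$ at an auxiliary level, then $p>q_k$, so $|R|<3p$.
\item If $U=E$, then $|R|\leq2p+q_k-D_{k-1}$ by \eqref{spec}, and $q_k<2p$.
\end{itemize}
Every case is contradictory, which completes the proof.
\end{proof}

\section{The conjecture of Ochem and Rao}\label{conseq}

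\begin{proof}[Proof of Theorem~\ref{integers}]
We have $\alpha(n)=\cf{n,\overline{n-1}}$. For $n=4$ this was shown in the proof of Lemma~\ref{shape}. For $n\geq5$ it holds because all levels are plain and $0<t_k+d_k\leq1$ for $k\geq1$. Since $\cf{\overline{n-1}}=\bigl(n-1-\sqrt{(n+1)(n-3)}\bigr)/2$, the formula follows from Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sturm}]
Suppose $x\notin(29/7,3+\sqrt3)$. Then all levels are plain and $\alpha$ is irrational. The morphisms $0\to0^m1$, $1\to0^{m-1}1$ map Sturmian words to Sturmian words \cite[\S2.3]{Lothaire}. Every factor of $\bf w$ lies in the image of $00$, $01$, or $10$ under a composition of these morphisms, and is therefore balanced. So $\bf w$ is Sturmian.

Now suppose that level $k$ is special, and let $\bf s$ be a Sturmian word in which $1$ has frequency $\alpha$. Then $\alpha$ is irrational, so $c_{k+1}=5$. Put $Q=q_{k+1}\geq14$. A length-$Q$ window of $\bf s$ contains either $|A_{k+1}|_1$ or $|A_{k+1}|_1+1$ ones, and windows of the second kind have frequency $\delta_{k+1}$. So two successive windows of the second kind start at a distance $g\geq1/\delta_{k+1}$ from each other. The $g-1$ windows in between all have the same number of ones, so they cover a factor with period $Q$ and length $g+Q-2$. The recurrences give $q_{k+2}\delta_{k+1}-q_{k+1}\delta_{k+2}=1$, whence $1/\delta_{k+1}\geq(5-2\gamma)Q$. Our factor has length at least $(6-2\gamma)Q-2>5Q$, so $\bf s$ is not $x$-power-free.
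\end{proof}

All the values in Table~\ref{values} are rational or quadratic. This is not true in general, even where Sturmian words are optimal.

\begin{theorem}\leavevmode
\begin{itemize}
\item[(a)] If $x\geq3+\sqrt3$ is rational, then $\rho(x)$ is a quadratic irrational.
\item[(b)] For every integer $n\geq5$, the function $\rho$ takes uncountably many values on $(n,n+1]$. In particular, it takes transcendental values.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x=n+1-\theta\geq3+\sqrt3$ with $n$ an integer and $0\leq\theta<1$. For $k\geq1$ we have $c_k=n$ if $t_k+2/q_k>\theta$, and $c_k=n-1$ otherwise. Also $t_{k+1}=1/(c_k-t_k)$, and each map $t\mapsto1/(c-t)$ is an increasing contraction on $[0,\gamma]$.

Suppose $\theta$ is not a limit point of $(t_k)$. Choose $\eta>0$ with $2/q_k<\eta<|t_k-\theta|$ for all large $k$, and large indices $k<l$ with $|t_k-t_l|<\eta$. Then $c_k=c_l$ and $|t_{k+1}-t_{l+1}|<\eta$. By induction the digits are eventually periodic. Now $t_k=\cf{c_{k-1},\ldots,c_0}$, so every limit point of $(t_k)$ has an infinite expansion and is irrational. This proves (a).

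For (b), let $P$ be a primitive cyclic word over $\{n-1,n\}$. When the digits eventually repeat $P$, the $t_k$ accumulate on a finite set $O_P$ depending only on $P$. Each point $t\in O_P$ carries a next digit $c$, and $t\mapsto1/(c-t)$ permutes $O_P$ cyclically. Different $P$ give disjoint sets. Let $I_P$ be the closed set of those $\theta\in[0,3/4]$ for which the points of $O_P$ with digit $n-1$ are at most $\theta$, and those with digit $n$ are at least $\theta$. If the digits for $\theta$ eventually repeat $P$, then $\theta\in I_P$.

We claim that the sets $I_P$ are disjoint. Otherwise, suppose $I_P$ meets $I_{P'}$ with $P\neq P'$, and list $O_P\cup O_{P'}$ as $z_0<\cdots<z_{N-1}$. For some $h$, the first $h$ points have digit $n-1$ and the others have digit $n$. Our map is increasing on each part, and the image of the second part lies below the image of the first. So it sends $z_i$ to $z_{(i-h)\bmod N}$. It has exactly two cycles, so $h$ and $N$ are even. It therefore permutes the pairs $(z_{2i},z_{2i+1})$ and strictly shrinks every one of them, which is impossible.

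By a theorem of Sierpi\'nski \cite{Sierpinski}, a compact interval cannot be partitioned into countably many, and at least two, nonempty closed sets. The values $\theta=0$ and $\theta=3/4$ give $P=n$ and $P=n-1$. So uncountably many $\theta\in[0,3/4]$ lie in no $I_P$, and their digits are not eventually periodic. No two of them, say $\theta<\theta'$, give the same digits. For then no $t_k+2/q_k$ would lie in $(\theta,\theta']$. Their midpoint would give the same digits without being a limit point of $(t_k)$, and the digits would be eventually periodic.
\end{proof}

\section{Final remarks}\label{final}

Since the error term in Theorem~\ref{main} does not depend on $x$, the minimal frequency for words avoiding only the exponents strictly greater than $x\geq x_0$ is $\lim_{y\downarrow x}\alpha(y)$.

Inserting a $0$ before each $1$ of the bi-infinite Fibonacci word gives a Sturmian word in which $1$ has frequency $(5-\sqrt5)/10$. It has the same factors as our word $\bf w$ for $x=4$, and so it is a sparsest binary word without fourth powers. On the other hand, $\rho(n)$ is irrational for every integer $n\geq4$, while letter frequencies in automatic sequences are rational when they exist \cite{Cobham}. So no sequence that is automatic in an integer base, positive or negative, has letter frequency $\rho(n)$.

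Our theorem does not cover $7/3<x<x_0$, and in particular it does not give $\rho(3)$. In that range the digit $2$ appears in Definition~\ref{rec}, and the shares in Lemma~\ref{plain} need no longer be nonnegative.

\end{document}
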